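# A single ensemble member suffices for near-optimal filtering of locally stationary systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble filters are run with far fewer members than state variables. A locally stationary spatial model compensates for this by letting nearby grid points act as additional members. Existing justifications of this idea treat one analysis with an independent ensemble. We prove that it works in sequential filtering, at a fixed ensemble size.

We consider linear Gaussian systems on a periodic $d$-dimensional grid whose coefficients have $s$ spatial derivatives on a length scale $\Lambda$. The dynamics may be unstable, partially observed and arbitrarily time dependent. We construct a stochastic ensemble filter, without inflation, whose gain is a locally stationary convolution estimated from $K$ members. For large $\Lambda$ and $1\le K\le\Lambda^{2s}$, its mean-square error exceeds that of the Kalman filter by at most $(K\Lambda^d)^{-2s/(2s+d)}$ times a power of $\log\Lambda$. The bound holds at every point and every time, for every domain size. Up to the logarithmic factor, no filter that sees the model error through $K$ draws per cycle can do better. In particular, a control run and one member are asymptotically as accurate as the Kalman filter.

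## 1. Introduction

The ensemble Kalman filter (EnKF) computes its gain from a small sample of forecasts, so it must be regularized. Tsyrulnikov and Sotskiy (2024) proposed to regularize it with a convolution model of the forecast error, subject to two main constraints: local stationarity and smoothness of the local spectra. Their Locally Stationary Ensemble Filter (LSEF) outperformed localized and hybrid filters in experiments and needed no inflation.

Their consistency result concerns independent fields that obey the model exactly, with a sample size tending to infinity. In a running filter the ensemble is small, its members are dependent, and nothing guarantees that the prior obeys the model. This paper gives a theory for that situation.

### 1.1. Related work

1. **Localization in one analysis.** Al-Ghattas and Sanz-Alonso (2024) bounded the error of a localized update computed from independent members.

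2. **Long-time error bounds.** Majda and Tong (2018) treated systems of low effective dimension. Tong (2018) treated a localized EnKF with an ensemble size logarithmic in the dimension, assuming that its covariances keep a localized structure. Both use inflation.

3. **Time-uniform convergence to the Kalman filter.** Del Moral et al. (2026) require more members than state variables. Cheng et al. (2026) consider time-invariant dynamics without model error. For weakly coupled blocks, their localized filter needs an ensemble size of the order of the local effective rank plus the logarithm of the number of blocks. Their error bound contains a bias proportional to the coupling.

4. **Spatial averaging.** Berre and Desroziers (2010) review local averaging of sample covariances. Kasanický et al. (2015) proved that a spectral diagonal approximation improves the covariance estimate for independent stationary members, and observed good filtering with very small ensembles.

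5. **The gain as a regression coefficient.** This viewpoint is developed by Anderson (2003). Sætrom and Omre (2011) combined it with shrinkage.

To our knowledge, no earlier result shows that spatial pooling brings a cycling filter of fixed ensemble size arbitrarily close to the Kalman filter.

### 1.2. Motivation and contributions

The obstacle is feedback. The gain is fitted to the ensemble and then applied to that same ensemble. Moreover, on a large domain and over a long time, the fit is bound to fail somewhere, and unstable dynamics amplify each failure.

We impose the two constraints of Tsyrulnikov and Sotskiy (2024) on the *gain*, whereas they impose them on a square root of the prior covariance. This change yields an energy inequality that holds for every realization of the ensemble. We obtain the following results.

- The exact Kalman prior of a locally stationary system obeys a locally stationary convolution model at all times (Proposition 3.1).
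- The filter approximates the Kalman gain, the Kalman analysis and exact posterior perturbations, uniformly in time and domain size, even with $K=1$ (Theorem 5.1). This is the main result.
- Its rate is minimax up to logarithms (Theorem 5.2), whereas localization alone leaves a non-vanishing error at fixed $K$ (Section 5.3).

Sections 2–4 describe the setting, the spatial model and the estimator. Section 5 states the results, and the Appendices contain the proofs.

## 2. Background on sequential ensemble filtering

The domain is $D=(\mathbb Z/N\mathbb Z)^d$ with the periodic maximum distance $|x-y|$. The truth $X_t(x)\in\mathbb R^m$ and the observations $Y_t(x)\in\mathbb R^p$ satisfy
$$X_t=F_tX_{t-1}+\eta_t,\qquad Y_t=H_tX_t+\varepsilon_t. \tag{1}$$
The coefficients are deterministic, and the errors $\eta_t\sim N(0,Q_t)$ and $\varepsilon_t\sim N(0,R_t)$ are all independent. We set $X_0=0$, so that $Q_1$ is the initial prior covariance.

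The Kalman analysis is $X_t^{\rm KF}=\mathbb E(X_t\mid Y_1,\dots,Y_t)$. Starting from $A_0=0$, its prior covariance, posterior covariance and gain are
$$B_t=F_tA_{t-1}F_t^{\mathsf T}+Q_t,\quad A_t=(B_t^{-1}+H_t^{\mathsf T}R_t^{-1}H_t)^{-1},\quad G_t=A_tH_t^{\mathsf T}R_t^{-1}. \tag{2}$$

A stochastic ensemble filter with gain $\widehat G_t$ carries a control analysis
$$\widehat X_t=F_t\widehat X_{t-1}+\widehat G_t\,(Y_t-H_tF_t\widehat X_{t-1}) \tag{3}$$
and $K$ perturbations around it,
$$\xi_t^{(k)}=F_t\xi_{t-1}^{{\rm a}(k)}+\eta_t^{(k)},\quad \nu_t^{(k)}=H_t\xi_t^{(k)}+\varepsilon_t^{(k)},\quad \xi_t^{{\rm a}(k)}=\xi_t^{(k)}-\widehat G_t\nu_t^{(k)}. \tag{4}$$
All start from zero. The simulated errors $\eta_t^{(k)},\varepsilon_t^{(k)}$ are independent copies of $\eta_t,\varepsilon_t$. As in the experiments of Tsyrulnikov and Sotskiy (2024), the filter receives draws of the model error but not $Q_t$ itself.

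We measure performance by the *excess error*
$$\mathcal E_t(x)=\mathbb E|\widehat X_t(x)-X_t(x)|^2-\mathbb E|X_t^{\rm KF}(x)-X_t(x)|^2=\mathbb E|\widehat X_t(x)-X_t^{\rm KF}(x)|^2. \tag{5}$$
The second equality holds because the simulated errors are independent of the truth and the observations.

A symbol without the index $k$ denotes all $K$ members together. Euclidean norms $\|\cdot\|$ and inner products of such fields sum over both points and members. For an operator $Z$, we write $\|Z\|$ for its spectral norm, $|Z_{xy}|$ for that of its $(x,y)$ block, and $[Z]_x=\sum_y|Z_{xy}|$ for its row sum.

## 3. Spatial model

### 3.1. Local stationarity

Let $(\partial_iZ)_{xy}=Z_{x+e_i,y+e_i}-Z_{xy}$, where $e_i$ is a coordinate vector. All these differences vanish exactly when $Z$ is a convolution. Fix an integer $s\ge1$ and a *non-stationarity length* $\Lambda$ with $1\le\Lambda\le N$.

**Definition 3.1.** An operator $Z$ is *locally stationary with constant $b$* if, for all $x,y$ and all multi-indices $\alpha$ of order $0\le|\alpha|\le s$,
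$$|(\partial^\alpha Z)_{xy}|\le b\,\Lambda^{-|\alpha|}e^{-|x-y|/b}.$$

The first factor expresses slow variation with location. The second expresses smoothness of the local transfer function in the wavenumber.

### 3.2. Constraints on the system

Fix $b\ge2$. We call a system *admissible* if, for every $t$:

1. $F_t,H_t,Q_t,R_t$ are locally stationary with constant $b$.
2. $Q_t\ge I/b$ and $R_t\ge I/b$.
3. $B_t\le bI$.

The third constraint only asks that the Kalman filter itself have bounded errors. No regularity in time is assumed.

As an example, consider a scalar field on a circle with
$$X_t(i)=a_t(i)X_{t-1}(i)+a'_t(i)X_{t-1}(i-1)+\eta_t(i).$$
Let $Q_t$ and $R_t$ be identities. Let the coefficients be bounded and slowly varying in $i$, with $|a'_t|$ bounded below. Observe every $m$th point, and group $m$ consecutive points into one site. Then $m$ successive observations determine an earlier state, up to noise of bounded covariance, through triangular systems with bounded inverses. Hence the third constraint holds. With $a_t=0$ and $a'_t=2$, every direction in state space is unstable.

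From now on, $c$ and $C$ denote positive constants that depend only on $d,m,p,s,b$ and may change from line to line.

### 3.3. Local stationarity of the exact prior

**Proposition 3.1.** *For an admissible system, $B_t$, $A_t$, $G_t$ and $W_t=B_t^{1/2}$ are locally stationary with a constant $C$ independent of $t$, $N$ and $\Lambda$.*

The exact forecast error is therefore white noise convolved with a slowly varying kernel $W_t$, although this kernel need not be locally isotropic. The proof is in Appendix A.

## 4. Estimation of the gain from the ensemble

### 4.1. Spatial windows

Let $1\le K\le\Lambda^{2s}$ and define
$$\theta=(K\Lambda^d)^{-s/(2s+d)},\qquad h_*=(\Lambda^{2s}/K)^{1/(2s+d)}. \tag{6}$$
These balance bias and sampling error: $(h_*/\Lambda)^s=(Kh_*^d)^{-1/2}=\theta$. The parameters of the estimator are
$$\ell=\log\Lambda,\qquad L=\lceil\ell^3\rceil,\qquad h=\ell^5h_*,\qquad n=Kh^d. \tag{7}$$
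Here $L$ is the range of the gain, $h$ is the window width, and $n$ is the effective sample size.

The window centres $z$ form a maximal $h$-separated subset of $D$. The windows are
$$w_z(x)=\frac{e^{-|x-z|/h}}{\sum_{z'}e^{-|x-z'|/h}},\qquad \varphi_z=\sqrt{w_z}.$$
Scalar functions act on fields by multiplication.

### 4.2. Penalized local regression

As in local polynomial regression (e.g., Tsybakov, 2009), we augment an observation-space field $f$ to
$$f^z(y)=\Big(\big((y-z)/h\big)^\alpha f(y)\Big)_{|\alpha|<s},$$
with $y-z$ taken in $(-N/2,N/2]^d$. For $s=1$, this is just $f$.

A *kernel* is a matrix-valued function $g(u)$ supported on $|u|\le L$. We put
$$(g*f^z)(x)=\sum_ug(u)f^z(x-u)\in\mathbb R^m,\qquad \|g\|_\omega^2=\sum_u e^{|u|/\ell}|g(u)|_{\rm F}^2,$$
where $|\cdot|_{\rm F}$ is the Frobenius norm. At each time and in each window, we regress the perturbations on the simulated innovations:
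$$g_z=\arg\min_g\ \|\varphi_z(\xi-g*\nu^z)\|^2+\lambda_z\|g\|_\omega^2,\qquad \lambda_z=1+\frac{\|\varphi_z\xi\|^2+\|\varphi_z\nu^z\|^2}{n}. \tag{8}$$
The penalty acts as a Gaussian hyperprior that favours smooth transfer functions. The gain is
$$\widehat Gf=\sum_zw_z\,(g_z*f^z). \tag{9}$$
Comparison with $g=0$ in Eq. (8) gives the deterministic bounds
$$\|g_z\|_\omega^2\le n,\qquad |\widehat G_{xy}|\le C\sqrt n\,e^{-|x-y|/(2\ell)}\,\mathbf 1_{|x-y|\le L}. \tag{10}$$

### 4.3. Summary of the filter's workflow

- Forecast the perturbations and simulate the innovations by Eq. (4).
- Solve Eq. (8) in each window. Each problem has $O(L^d)$ unknowns.
- Update the control and the perturbations with the gain (9).

The estimator requires $\Lambda$ and $s$. It does not use $b$, a static covariance or a known stabilizing gain.

## 5. Accuracy of the filter

### 5.1. Near-optimality at all times

**Theorem 5.1.** *There exist $\Lambda_0$ and $q$, depending only on $d,m,p,s,b$, with the following property. Let $N\ge\Lambda\ge\Lambda_0$ and $1\le K\le\Lambda^{2s}$. For every admissible system, every $t\ge1$ and every $x\in D$, the filter of Section 4 satisfies*
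$$\mathcal E_t(x)\le(\log\Lambda)^q\,(K\Lambda^d)^{-2s/(2s+d)}.$$
*The same bound holds for $\mathbb E\,[\widehat G_t-G_t]_x^2$ and for $\mathbb E|\xi_t^{{\rm a}(k)}(x)-\zeta_t^{(k)}(x)|^2$. Here the $\zeta_t^{(k)}$ are the independent $N(0,A_t)$ fields that Eq. (4) produces with the exact gain.*

The last assertion means that the ensemble also describes the posterior uncertainty correctly. On the circle with $s=1$, one member gives an excess error of order $\Lambda^{-2/3}$, up to logarithms. For smooth systems the rate approaches $1/(K\Lambda^d)$. At the endpoint $K=\Lambda^{2s}$ we have $h_*=1$, and the rate becomes the Monte Carlo rate $1/K$.

The proof has three parts.

1. The update (9) almost preserves the contraction property of the unknown Kalman update, whatever the ensemble may be (Appendix B).
2. From any state of polynomially bounded local energy, the gain becomes locally accurate within about $\ell^2$ cycles, with high probability (Appendix C).
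3. Failures are too rare along any space-time path to destabilize the control analysis (Appendix D).

### 5.2. A matching lower bound

A *$K$-sample filter* is any measurable, possibly randomized, function of the observations, the operators $F_r,H_r,R_r$, and $K$ draws from $N(0,Q_r)$ for each $r\le t$. The draws are independent of each other, of the truth and of the observations. The filter of Section 4 is of this kind.

**Theorem 5.2.** *Let $N\ge\Lambda\ge1$ and $1\le K\le\Lambda^{2s}$. For every $K$-sample filter, every $t$ and every $x$, there is an admissible system with*
$$\mathcal E_t(x)\ge c\,(K\Lambda^d)^{-2s/(2s+d)}.$$

The proof is in Appendix E.

### 5.3. Comparison with localization

Take $m=p=1$, $F_t=0$ and $Q_t=H_t=R_t=I$. This system is admissible with $\Lambda=N$, and $G_t=I/2$.

Let $\widehat B\ge0$ be computed from the ensemble and satisfy $\widehat B_{xx}\le\frac2K\sum_k\xi^{(k)}(x)^2$. This covers every non-negative definite taper with unit diagonal, combined with variance inflation by a factor of up to 2. For $\widehat G=\widehat B(\widehat B+I)^{-1}$, Jensen's inequality gives $\widehat G_{xx}\le\widehat B_{xx}/(1+\widehat B_{xx})$. Thus $\widehat G_{xx}\le1/3$ whenever the sample variance is at most $1/4$, and
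$$\mathcal E_t(x)\ge2\,\mathbb E(\widehat G_{xx}-\tfrac12)^2\ge\tfrac1{18}\,\mathbb P(\chi_K^2\le K/4).$$
At fixed $K$, this error persists as $\Lambda\to\infty$ for every choice of taper, while the bound in Theorem 5.1 tends to zero.

## 6. Discussion and conclusions

Local stationarity can replace a large ensemble over an unlimited number of assimilation cycles. In the range studied here, the best attainable accuracy depends on $K$ and $\Lambda$ only through $K\Lambda^d$, up to logarithms. This is the number of simulated values in one region of approximate stationarity. The number of unstable directions does not enter.

The results have several limits. Theorem 5.1 concerns the regression estimator (8), and we do not prove it for the neural estimator of the original LSEF. The logarithmic factors were chosen to simplify the proof, so $\Lambda_0$ is very large and Eq. (7) is not a tuning recommendation. The model error must be non-degenerate, which makes our setting complementary to that of Cheng et al. (2026). The observation network must also be locally stationary after points are grouped into sites. The lower bound uses the fact that $Q_t$ is unknown.

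Extensions to the sphere, to irregular networks and to nonlinear dynamics remain open, as does a data-driven choice of $h$.

## Appendix A. Proof of Proposition 3.1: Structure of the Kalman filter

We repeatedly use a consequence of the Schur test. If $|Z_{xy}|\le Ce^{-c|x-y|}$, and a positive weight satisfies $\chi(x)/\chi(y)\le e^{a|x-y|}$ with $a$ small enough, then
$$\|\chi Z\chi^{-1}-Z\|\le Ca. \tag{A.1}$$

**Lemma A.1.** *Local stationarity is preserved under sums, products and transposition. It is preserved under inversion if $\|Z^{-1}\|\le C$, and under taking the square root if $Z\ge cI$. The new constants do not depend on $N$, $\Lambda$ or the block sizes.*

*Proof.* Put $\sigma_i=1+\partial_i$. The claim for products follows from $\partial_i(ZZ')=(\partial_iZ)(\sigma_iZ')+Z\,\partial_iZ'$.

For inverses we use the argument of Combes and Thomas (1973). With $\chi=e^{a|\cdot-y|}$ and $a$ small, Eq. (A.1) gives $\|\chi Z^{-1}\chi^{-1}\|\le2\|Z^{-1}\|$. Hence $|(Z^{-1})_{xy}|\le Ce^{-a|x-y|}$. The differences are bounded by induction from $\partial_i(Z^{-1})=-(\sigma_iZ)^{-1}(\partial_iZ)Z^{-1}$.

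The square root is a contour integral of uniformly bounded resolvents, to which the same argument applies. ∎

For $t_0\ge0$, the *restarted* Kalman filter is Eq. (2) run from $A_{t_0}=0$. It is only a tool of the proof. Until the end of Appendix C, the symbols $A_t,B_t,G_t$ refer to this filter, and a superscript $0$ marks the true Kalman filter ($t_0=0$). For $t>t_0$, put
$$M_t=(I-G_tH_t)F_t,\qquad S_t=A_t^{-1/2},\qquad\rho=(1-b^{-2})^{1/2}.$$
Let $S_{t_0}$ be a sufficiently large constant multiple of $I$.

Below, $\eta_t$ and $\varepsilon_t$ denote the simulated errors of the $K$ members, and $\mathcal F_t$ is the $\sigma$-field they generate up to time $t$. Define reference perturbations and innovations by $\zeta_{t_0}=0$ and
$$\iota_t=H_t(F_t\zeta_{t-1}+\eta_t)+\varepsilon_t,\qquad \zeta_t=F_t\zeta_{t-1}+\eta_t-G_t\iota_t. \tag{A.2}$$
These are the errors and innovations of $K$ independent exact Kalman filters. Thus $\zeta_t$ consists of independent $N(0,A_t)$ fields, and it is independent of $\mathcal F_{t_0}$ and $\iota_{t_0+1},\dots,\iota_t$ jointly.

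**Lemma A.2.** *Uniformly in $t>t_0\ge0$:*

*(a) $cI\le A_t\le B_t\le bI$ and $\|S_tM_tS_{t-1}^{-1}\|\le\rho$.*

*(b) The covariance matrix of the array $(\zeta_r,\iota_r)_{t_0<r\le t}$ has norm at most $C$.*

*(c) $A_t,B_t,B_t^{1/2},G_t,M_t,S_t^{\pm1}$ are locally stationary with constant $C$.*

*(d) $[G_t-G_t^0]_x\le C\rho^{t-t_0}$.*

*Proof.* (a) The recursion (2) is monotone, so $I/b\le B_t\le B_t^0\le bI$. This bounds $A_t$ from both sides. For $t\ge t_0+2$ we have $F_tA_{t-1}F_t^{\mathsf T}=B_t-Q_t\le\rho^2B_t$. Therefore
$$M_tA_{t-1}M_t^{\mathsf T}\le\rho^2(I-G_tH_t)B_t(I-G_tH_t)^{\mathsf T}\le\rho^2A_t.$$
The case $t=t_0+1$ holds by the choice of $S_{t_0}$.

(b) The increments $\zeta_r-M_r\zeta_{r-1}$ are independent and have bounded covariances. By (a), products of the $M_r$ decay geometrically. This bounds the covariance of $(\zeta_r)_r$, and Eq. (A.2) extends the bound to the innovations.

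(c) We invert a space-time matrix, an idea used for optimal control gains by Shin et al. (2023). In the restarted problem, the posterior precision matrix $\mathcal J$ of the trajectory has the quadratic form
$$\sum_{r=t_0+1}^t\Big(\|Q_r^{-1/2}(f_r-F_rf_{r-1})\|^2+\|R_r^{-1/2}H_rf_r\|^2\Big),\qquad f_{t_0}=0.$$
Regard all times at one site as a single block. Since $\mathcal J$ is tridiagonal in time, it is locally stationary with constant $C$.

The posterior covariance $\mathcal J^{-1}$ is at most the joint covariance of the filtering errors, so $\|\mathcal J^{-1}\|\le C$ by (b). Lemma A.1 applies to $\mathcal J^{-1}$, whose last diagonal block in time is $A_t$. The other operators follow from Lemma A.1.

(d) Using the true gains up to $t_0$ and the restarted gains afterwards defines a suboptimal filter. With $\Phi=M_t\cdots M_{t_0+1}$, this gives
$$A_t\le A_t^0\le A_t+\Phi A_{t_0}^0\Phi^{\mathsf T}.$$
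Hence $\|G_t-G_t^0\|\le C\rho^{2(t-t_0)}$. For each block, take the geometric mean of this bound and the exponential decay from (c), and sum over the row. ∎

Proposition 3.1 is part (c) with $t_0=0$.

## Appendix B. An energy inequality for the ensemble

In Appendices B–D, $\Lambda$ is sufficiently large. Put $\beta=(h/\Lambda)^s$ and $\kappa=\beta^2+1/n$. Equations (6) and (7) give
$$\beta=\ell^{5s}\theta,\quad n=\ell^{5d}\theta^{-2},\quad \Lambda^{-s}\le\theta\le\Lambda^{-1/3},\quad \ell^5\le h\le\Lambda^{1-c},\quad \kappa n\le\ell^C.$$

Fix $t_0$ and a point $x_0$. Let
$$\psi(x)=\psi_{x_0}(x)=e^{-|x-x_0|/(h\ell)},\qquad\langle x\rangle_z=1+|x-z|/h.$$
The windows satisfy $\sum_z\varphi_z^2=1$, $c\le w_z(x)e^{|x-z|/h}\le C$ and $\varphi_z(x)/\varphi_z(y)\le e^{|x-y|/h}$. We also have
$$\sum_z\psi(z)^2\le C\ell^d,\qquad \sum_z\psi(z)^2\langle x\rangle_z^{2s}w_z(x)\le C\psi(x)^2. \tag{B.1}$$

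### B.1. Freezing the coefficients

We fix $t>t_0$ and omit it where possible.

**The gain.** For each lag $|u|\le L$, expand $y\mapsto G_{y+u,y}$ at $z$ by Newton's finite-difference formula, keeping degrees below $s$. By Lemma A.2(c), the remainder is at most $C(|y-z|/\Lambda)^se^{-c|u|}$.

Writing the polynomial in powers of $(y-z)/h$ gives a deterministic kernel $\gamma_z$ with $|\gamma_z(u)|\le Ce^{-c|u|}$. In particular, $\|\gamma_z\|_\omega\le C$. The $(x,y)$ block of the operator $f\mapsto Gf-\gamma_z*f^z$ is bounded by
$$C\beta\,\langle y\rangle_z^s\,e^{-c|x-y|}. \tag{B.2}$$
This includes the lags beyond $L$, because $e^{-cL}\le\beta$.

**The norm.** Let $S^z$ be the convolution with kernel $u\mapsto S_{z+u,z}$. Then
$$|S_{xy}-S^z_{xy}|\le C\,|y-z|\,\Lambda^{-1}e^{-c|x-y|}.$$
Freezing $S^{-1}$ in the same way gives a convolution whose product with $S^z$ is $I+O(1/\Lambda)$ in norm. Thus $P^z=(S^z)^{\mathsf T}S^z$ satisfies $cI\le P^z\le CI$.

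For every field $f$ and every family of fields $(v_z)$,
$$\sum_z\psi(z)^2\|S^z\varphi_zf\|^2\le(1+C/\ell)\,\|S\psi f\|^2, \tag{B.3}$$
$$\Big\|S\psi\sum_z\varphi_zv_z\Big\|^2\le(1+C/\ell)\sum_z\psi(z)^2\|S^zv_z\|^2. \tag{B.4}$$
To prove these, consider the blocks
$$\frac{\psi(z)}{\psi(y)}S^z_{xy}\varphi_z(y)-\varphi_z(x)S_{xy},\qquad \frac{\psi(y)}{\psi(z)}S_{xy}\varphi_z(y)-\varphi_z(x)S^z_{xy}.$$
Changing one factor at a time bounds each of them by
$$C\big(\ell^{-1}+h/\Lambda+h^{-1}\big)\,e^{-|y-z|/(4h)}e^{-c|x-y|}.$$
Since $\sum_ze^{-|y-z|/(2h)}\le C$, they define operators of norm at most $C/\ell$. The first maps fields to families, and the second maps families to fields.

The first operator, applied to $\psi f$, is the difference between $(\psi(z)S^z\varphi_zf)_z$ and $(\varphi_zS\psi f)_z$. The second, applied to $(\psi(z)v_z)_z$, is the difference between $S\psi\sum_z\varphi_zv_z$ and $\sum_z\varphi_zS^z\psi(z)v_z$. The map $f\mapsto(\varphi_zf)_z$ is an isometry and its adjoint is a contraction, so Eqs. (B.3) and (B.4) follow.

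### B.2. The inequality

Let $\delta_t=\xi_t^{\rm a}-\zeta_t$ and $\widehat M_t=(I-\widehat G_tH_t)F_t$. Equations (4) and (A.2) imply
$$\nu_t=\iota_t+H_tF_t\delta_{t-1},\qquad \xi_t-G_t\nu_t=\zeta_t+M_t\delta_{t-1}, \tag{B.5}$$
$$\delta_t=\widehat M_t\delta_{t-1}-(\widehat G_t-G_t)\iota_t. \tag{B.6}$$

Put $k_z=g_z-\gamma_z$. Let $T_z$ be the restriction of $P^zk_z$ to $|u|\le L$, where $P^z$ acts by convolution in $u$. Define
$$a_z=\varphi_z(k_z*\nu^z),\qquad\tilde a_z=\varphi_z(T_z*\nu^z),\qquad U_t=\sum_z\psi(z)^2\varphi_z\tilde a_z,$$
and
$$V_t=\|S_t\psi\delta_t\|^2,\qquad\mathcal D_t=\sum_z\psi(z)^2\|a_z\|^2,$$
$$\mathcal N_t=\|\psi\zeta_t\|^2+\|\psi\iota_t\|^2,\qquad \Gamma_t=\frac{|\langle U_t,\zeta_t\rangle|}{1+\|\psi^{-1}U_t\|}.$$
These four quantities measure the ensemble error, the regression error, the noise energy and the overfitting. By the Cauchy–Schwarz inequality, $\Gamma_t^2\le\mathcal N_t$.

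**Lemma B.1.** *For every realization and every $t>t_0$,*
$$V_t+c\,\mathcal D_t\le\rho V_{t-1}+C\big(\Gamma_t^2+\kappa\mathcal N_t+\ell^d\big).$$

*Proof.* Put
$$v_z=\varphi_z(\xi-g_z*\nu^z-\zeta),\qquad e_z=\varphi_z(G\nu-\gamma_z*\nu^z).$$
By Eqs. (9) and (B.5),
$$\delta_t=\sum_z\varphi_zv_z,\qquad v_z+a_z=\varphi_zM\delta_{t-1}+e_z. \tag{B.7}$$

Test the normal equations of Eq. (8) against $T_z$:
$$\langle\tilde a_z,v_z+\varphi_z\zeta\rangle=\lambda_z\langle P^zk_z,k_z+\gamma_z\rangle_\omega\ge\lambda_z\big(c\|k_z\|_\omega^2-C\|k_z\|_\omega\big)\ge-C\lambda_z. \tag{B.8}$$
Here Eq. (A.1), with the weight $e^{|u|/(2\ell)}$, shows that $P^z$ remains bounded and coercive for the $\omega$ inner product. This is why the penalty must vary slowly with the lag.

Next we compare $\tilde a_z$ with $P^za_z$. The discarded tail $T'_z=P^zk_z-T_z$ is supported on $|u|>L$ and has $\|T_z'\|_\omega\le C\sqrt n$. Since $\|\varphi_z\nu^z\|^2\le n\lambda_z$,
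$$\|\varphi_z(T_z'*\nu^z)\|\le\sum_u|T_z'(u)|e^{|u|/h}\,\|\varphi_z\nu^z\|\le Cne^{-c\ell^2}\sqrt{\lambda_z}.$$
Also, $\tilde a_z+\varphi_z(T_z'*\nu^z)=\varphi_zP^z\varphi_z^{-1}a_z$. Equation (A.1) therefore gives
$$\|\tilde a_z-P^za_z\|\le\frac Ch\big(\|a_z\|+\sqrt{\lambda_z}\big). \tag{B.9}$$

Expand $\|S^z(v_z+a_z)\|^2$ and bound its cross term by Eqs. (B.8) and (B.9). Using Eq. (B.7), we obtain
$$(1-C/h)\big(\|S^zv_z\|^2+\|S^za_z\|^2\big)\le\|S^z(\varphi_zM\delta_{t-1}+e_z)\|^2+2\langle\varphi_z\tilde a_z,\zeta\rangle+C\lambda_z. \tag{B.10}$$

Let $\mathcal R=\kappa(V_{t-1}+\mathcal N_t)+\ell^d$. By Eq. (B.5), $\|\psi\xi\|^2+\|\psi\nu\|^2\le C(V_{t-1}+\mathcal N_t)$. Equations (B.1), (B.2) and (B.9) then give
$$\sum_z\psi(z)^2\big(\|e_z\|^2+\lambda_z\big)\le C\mathcal R,\qquad \|\psi^{-1}U_t\|^2\le C\sum_z\psi(z)^2\|\tilde a_z\|^2\le C(\mathcal D_t+\mathcal R).$$
Lemma A.2(a) and Eq. (A.1) give $\|S\psi M\delta_{t-1}\|\le(\rho+C/h)\sqrt{V_{t-1}}$.

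Multiply Eq. (B.10) by $\psi(z)^2$, sum over $z$, and use Eqs. (B.3) and (B.4). Since $\rho^2<\rho^{3/2}$,
$$(1-C/\ell)V_t+c\,\mathcal D_t\le\rho^{3/2}V_{t-1}+C\mathcal R+C\,\Gamma_t(\mathcal D_t+\mathcal R)^{1/2}.$$
Young's inequality absorbs $\mathcal D_t$ into the left-hand side. The lemma follows because $\rho^{3/2}<\rho$, while $\kappa$ and $1/\ell$ tend to zero. ∎

## Appendix C. Local accuracy of the estimated gain

For a centred Gaussian vector $Z$ whose covariance has norm at most $C$, diagonalization gives
$$\mathbb E\,e^{c\|Z\|^2}\le e^{2c\,\mathbb E\|Z\|^2}\qquad\text{for }c\le1/(4C). \tag{C.1}$$

**Lemma C.1.** *For a finite set $J$, distinct times $t_j$ and arbitrary points $x_j$,*
$$\mathbb P\big(\|\psi_{x_j}\xi_{t_j}^{\rm a}\|>n\ \text{ for all }j\in J\big)\le e^{-n|J|}.$$

*Proof.* Take $t_0=0$ in Lemma B.1 and use $\Gamma_r^2\le\mathcal N_r$. This gives
$$\|\psi\xi_t^{\rm a}\|^2\le C\ell^d+C\sum_{r\le t}\rho^{t-r}\mathcal N_r.$$
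Sum over $j$. The random part of the right-hand side is a weighted sum of the squares of $\zeta_r(y)$ and $\iota_r(y)$. Its weights are at most $C$ because the times are distinct, and its mean is at most $C|J|n\ell^d$. By Lemma A.2(b), Eq. (C.1) and Markov's inequality, the probability is at most $\exp(-cn^2|J|+Cn\ell^d|J|)$. ∎

Put $\tau=\lceil\ell^2\rceil$.

**Lemma C.2.** *There is a constant $q_0$ with the following property. On the event $\|\psi\xi_{t_0}^{\rm a}\|\le n$, with probability at least $1-e^{-\ell^4}$ given $\mathcal F_{t_0}$,*
$$[\widehat G_t-G_t^0]_x\le\ell^{q_0}\theta\qquad\text{for all }|x-x_0|\le h,\quad t_0+\tau<t\le t_0+2\tau.$$
*If $t_0=0$, the range of times can be extended to $0<t\le2\tau$.*

*Proof.* We condition on $\mathcal F_{t_0}$. All times below lie in $(t_0,t_0+2\tau]$.

**Step 1: the noise.** By Eq. (C.1), outside an event of probability $2\tau e^{-n}$,
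$$\|\psi^{1/2}\zeta_r\|^2+\|\psi^{1/2}\iota_r\|^2\le Cn\ell^d\qquad\text{for all }r. \tag{C.2}$$
When this holds, Lemma B.1 gives $V_r\le Cn^2$, and hence $\|\psi\nu_r\|\le Cn$.

**Step 2: overfitting.** Fix $t$. Let $\Theta$ be the set of all arrays of kernels $\mathbf g=(g_{z,r})$, $t_0<r\le t$, with $\|g_{z,r}\|_\omega^2\le n$.

For a *deterministic* $\mathbf g\in\Theta$, form the gains by Eq. (9) and run Eq. (B.6) from $\delta_{t_0}=\xi_{t_0}^{\rm a}$. This defines $\delta_r(\mathbf g)$, $\nu_r(\mathbf g)$ and $U_t(\mathbf g)$. The last of these depends only on $\delta_{t_0}$ and on the innovations up to time $t$, so it is independent of $\zeta_t$. By Eq. (10), the actual $U_t$ is $U_t(\mathbf g)$ evaluated at a random point of $\Theta$.

Call two arrays *close* if their kernels differ by at most $e^{-\ell^4}$ in the $\omega$-norm at all times and all centres with $|z-x_0|\le h\ell^5$. This condition involves at most $C\tau\ell^{5d}L^d$ real parameters. Hence every array is close to one in a deterministic set $\Theta_0\subset\Theta$ with $\log|\Theta_0|\le C\ell^{8d+6}$. The Gaussian tail bound and a union bound show that, outside an event of probability $e^{-\ell^5}$,
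$$|\langle U_t(\mathbf g'),\zeta_t\rangle|\le C\ell^{4d+3}\|U_t(\mathbf g')\|\qquad\text{for all }\mathbf g'\in\Theta_0. \tag{C.3}$$

Now let $\mathbf g$ and $\mathbf g'$ be close, and mark quantities computed from $\mathbf g'$ with a prime. By Eq. (10), all gains have norm at most $\Lambda^C$ for each of the norms $\|\psi\,\cdot\|$ and $\|\psi^{3/2}\cdot\|$. Under Eq. (C.2), this implies $\|\psi\nu_r(\mathbf g)\|\le e^{C\ell^3}$. Moreover,
$$\|\psi^{3/2}(\widehat G_r-\widehat G_r')\psi^{-1}\|\le e^{-c\ell^4}.$$
For the centres within $h\ell^5$ of $x_0$, this follows from closeness. For the others, it follows from
$$\psi(x)^{1/2}w_z(x)\langle x\rangle_z^s\le Ce^{-\ell^4/2}e^{-|x-z|/(2h)}.$$
Iterating the identity
$$\delta_r-\delta_r'=\widehat M_r'(\delta_{r-1}-\delta_{r-1}')-(\widehat G_r-\widehat G_r')\nu_r$$
over at most $2\tau$ steps gives $\|\psi^{3/2}(\nu_t-\nu_t')\|\le e^{C\ell^3-c\ell^4}$.

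The operator that maps $\nu_t$ to $\psi^{-2}U_t$ has the form (9), with kernels $T_z$ and weights $w_z(x)\psi(z)^2/\psi(x)^2$. It therefore obeys the same estimates as the gains. Consequently,
$$\|\psi^{-1/2}(U_t-U_t')\|\le e^{C\ell^3-c\ell^4}\le1/n.$$
Together with Eqs. (C.2) and (C.3), this proves $\Gamma_t\le C\ell^{4d+3}$.

**Step 3: contraction.** Lemma B.1 now reads $V_t+c\mathcal D_t\le\rho V_{t-1}+\ell^C$. We have $\rho^\tau V_{t_0}\le C\rho^\tau n^2\le1$, and $V_{t_0}=0$ if $t_0=0$. Thus, at all times listed in the lemma,
$$\mathcal D_t\le\ell^C. \tag{C.4}$$

**Step 4: non-degeneracy of the regression.** Fix $t$ and a centre with $|z-x_0|\le h\ell^2$. We claim that, outside an event of probability $e^{-\ell^5}$, Eq. (C.2) implies
$$\|\varphi_z(k*\nu^z)\|^2\ge cn\sum_u|k(u)|_{\rm F}^2\qquad\text{for every kernel }k. \tag{C.5}$$
It suffices to treat kernels with one row and unit Euclidean norm. On $K$-member fields, the map $f\mapsto\varphi_z(k*f^z)$ has norm at most $CL^{d/2}$. Its squared Frobenius norm is
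$$K\sum_{u,y}w_z(y+u)\Big|\sum_{|\alpha|<s}k_\alpha(u)\big((y-z)/h\big)^\alpha\Big|^2\ge cKh^d=cn.$$
For the inequality, keep only $|y-z|\le h$ and use the linear independence of the monomials on $[-1,1]^d$.

Since $R_t\ge I/b$, we can write $\nu_t$ as $b^{-1/2}$ times a standard Gaussian array, plus an independent remainder. Given the remainder, $\|\varphi_z(k*\nu^z)\|$ is a $CL^{d/2}$-Lipschitz function of that array, with second moment at least $cn$.

An $a$-Lipschitz function of a standard Gaussian vector has variance at most $a^2$, and falls below its mean by $v$ with probability at most $e^{-v^2/(2a^2)}$ (Boucheron et al., 2013). Hence Eq. (C.5) fails for a fixed $k$ with probability at most $e^{-cn/L^d}$.

By Step 1, $\|\varphi_z\nu^z\|\le C\|\psi\nu\|/\psi(z)\le\Lambda^C$. It is therefore enough to check a $\Lambda^{-C}$-net of unit kernels, which has at most $e^{CL^d\ell}$ elements. Since $n\ge\Lambda^{2/3}$, the claim follows.

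**Step 5: conclusion.** The exceptional events, taken over all times and all centres used above, have total probability at most $e^{-\ell^4}$. Outside them, Eqs. (C.4) and (C.5) give
$$\sum_u|k_z(u)|\le\frac{\ell^C}{\psi(z)\sqrt n}\qquad\text{for }|z-x_0|\le h\ell^2.$$
By Eq. (B.2),
$$[\widehat G_t-G_t]_x\le C\sum_zw_z(x)\langle x\rangle_z^s\Big(\beta+\sum_u|k_z(u)|\Big).$$
For $|x-x_0|\le h$, the centres within $h\ell^2$ of $x_0$ contribute at most $\ell^C\theta$. By Eq. (10), the others contribute at most $\Lambda^Ce^{-c\ell^2}\le\theta$. Finally, Lemma A.2(d) replaces $G_t$ by $G_t^0$ at a cost of $C\rho^\tau\le\theta$, and at no cost if $t_0=0$. ∎

## Appendix D. Proof of Theorem 5.1: Uniformity in time and space

From here on, $G_t,M_t,\zeta_t,\iota_t$ refer to $t_0=0$. Put $\Delta_t=\widehat G_t-G_t$, and write $\|\cdot\|_6$ for the $L^6$ norm of a random block or vector. We use a path expansion of Peierls type.

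### D.1. Failures along a path

Divide time into intervals $I_j=((j-1)\tau,j\tau]$. Call the cell $(j,x)$ *good* if $[\Delta_t]_y\le\ell^{q_0}\theta$ for all $t\in I_j$ and $|y-x|\le h$. Otherwise call it *bad*. For every finite set $J$ and arbitrary points $x_j$,
$$\mathbb P\big((j,x_j)\text{ is bad for all }j\in J\big)\le e^{-\ell^4|J|/4}. \tag{D.1}$$

To see this, say that a bad cell has type I if $j\ge3$ and $\|\psi_{x_j}\xi^{\rm a}_{(j-2)\tau}\|>n$, and type II otherwise. If all the cells are bad, at least a third of them lie in one of three groups: type I, type II with $j$ even, or type II with $j$ odd.

A given subset $J'$ lies in a given group with probability at most $e^{-\ell^4|J'|}$. For type I this follows from Lemma C.1. For type II, apply Lemma C.2 with $t_0=\max(j-2,0)\tau$ and condition successively; the event for index $j$ belongs to $\mathcal F_{j\tau}$. A union bound gives $3\cdot2^{|J|}e^{-\ell^4|J|/3}$, which proves Eq. (D.1).

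Taking $|J|=1$, and using Eq. (10) on bad cells, we get $\|(\Delta_t)_{xy}\|_6\le\ell^C\theta$. For $|x-y|>L$ we have $(\Delta_t)_{xy}=-(G_t)_{xy}$. Therefore
$$\sum_y\|(\Delta_t)_{xy}\|_6\le\ell^C\theta. \tag{D.2}$$
This proves the assertion about the gain.

### D.2. Stability of the error dynamics

Let $\Phi(t,r)=M_t\cdots M_{r+1}$ and $\widehat\Phi(t,r)=\widehat M_t\cdots\widehat M_{r+1}$. By Lemma A.2,
$$|\Phi(t,r)_{xy}|\le\min\big(C\rho^{t-r},\,C^{t-r}e^{-c|x-y|}\big),$$
so $[\Phi(t,r)]_x\le C\rho^{(t-r)/2}$.

First suppose that $(r,t]\subset I_j$. The norm $\max_x\sum_y|Z_{xy}|e^{|x-y|/(4\ell)}$ is submultiplicative. By Eq. (10), it is at most $\Lambda^C$ for each factor of $\widehat\Phi(t,r)$. Thus, for every realization,
$$|\widehat\Phi(t,r)_{xy}|\le E_{xy}:=e^{C\ell^3-|x-y|/(4\ell)}.$$

Suppose also that $(j,x)$ is good. In each factor $\widehat M=M-\Delta HF$, set to zero the rows of $\Delta$ farther than $h$ from $x$. This changes row $x$ of the product only through paths that leave the ball of radius $h$. The total change is at most $e^{C\ell^3-h/(4\ell)}\le\theta$, since $h\ge\ell^5$.

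Each modified factor is within $\ell^C\theta$ of the corresponding $M$ in the maximum row-sum norm. The exact propagators are bounded in that norm, and $\tau\ell^C\theta\to0$. By the discrete Duhamel formula and Gronwall's inequality, the modified product is within $\ell^C\theta$ of $\Phi(t,r)$.

Combining the good and bad cases gives
$$|\widehat\Phi(t,r)_{xy}|\le\Psi_{xy}+E_{xy}\mathbf 1_{(j,x)\text{ bad}},\qquad \Psi_{xy}:=|\Phi(t,r)_{xy}|+\min(\ell^C\theta,E_{xy}). \tag{D.3}$$
The matrix $\Psi$ is deterministic, and its row sums are at most $C\rho^{(t-r)/2}+\ell^C\theta$.

For general $r<t$, split $(r,t]$ into its intersections with the intervals $I_j$. Expand $\widehat\Phi(t,r)_{xy}$ as a sum over the intermediate points. Along each path, multiply out the bounds (D.3) and apply Minkowski's inequality and Eq. (D.1). The $L^6$ norm of the path's contribution is then at most the product of the corresponding entries of the matrices
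$$\Psi+e^{-\ell^4/24}E.$$
These matrices have row sums at most $1/2$ for complete intervals. There are at most two incomplete intervals, and for them the row sums are at most $C$. Summing over paths yields
$$\sum_y\|\widehat\Phi(t,r)_{xy}\|_6\le C\,2^{-(t-r)/\tau}. \tag{D.4}$$

### D.3. The analysis and the ensemble

Let $\iota_t^{\rm KF}=Y_t-H_tF_tX_{t-1}^{\rm KF}$ be the true Kalman innovation. It is Gaussian with bounded covariance, so $\|\iota_t^{\rm KF}(y)\|_6\le C$. Equation (3) gives
$$\widehat X_t-X_t^{\rm KF}=\sum_{r=1}^t\widehat\Phi(t,r)\,\Delta_r\,\iota_r^{\rm KF}.$$
By Hölder's inequality and Eqs. (D.2) and (D.4),
$$\mathcal E_t(x)^{1/2}\le\sum_{r\le t}\sum_{y,y'}\|\widehat\Phi(t,r)_{xy}\|_6\,\|(\Delta_r)_{yy'}\|_6\,\|\iota_r^{\rm KF}(y')\|_6\le C\tau\ell^C\theta.$$

By Eq. (B.6), $\delta_t^{(k)}$ has the same representation, with $-\iota_r^{(k)}$ in place of $\iota_r^{\rm KF}$. The last estimate uses no independence between its factors, so it applies to $\delta_t^{(k)}(x)$ as well. This proves Theorem 5.1. ∎

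## Appendix E. Proof of Theorem 5.2: The lower bound

We use Le Cam's two-point method (e.g., Tsybakov, 2009). Let $F_r=0$ and $R_r=I$. Let $H_r$ copy the first state component at each site to the first observation component, with all other entries zero.

Fix a smooth function $f_0$ supported in $(-\frac12,\frac12)^d$, with $0\le f_0\le1=f_0(0)$. For a small constant $a>0$, put
$$f(y)=a\theta f_0\big((y-x)/h_*\big).$$
In system 0, all $Q_r$ equal $I$. System 1 differs only in that $Q_t$ is multiplication by $1+f$.

Since $1\le h_*\le\Lambda$ and $\theta=(h_*/\Lambda)^s$, the differences of $f$ of order $j\le s$ are at most $Ca\theta h_*^{-j}\le Ca\Lambda^{-j}$. Both systems are therefore admissible for small $a$.

Let $\mathbb P_0,\mathbb P_1$ be the laws of the filter's input. Their Kullback–Leibler divergence is at most
$$C(K+1)\sum_yf(y)^2\le Ca^2Kh_*^d\theta^2=Ca^2.$$
By Pinsker's inequality, we can fix $a$ so that their total variation distance is at most $1/4$.

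Let $Y$ be the first component of $Y_t(x)$. In the two systems, the first component of $X_t^{\rm KF}(x)$ equals $\frac12Y$ and $\frac{1+a\theta}{2+a\theta}Y$, respectively. These coefficients differ by at least $a\theta/6$. By Eq. (5), the two excess errors sum to at least
$$\frac12\Big(\frac{a\theta}6\Big)^2\int Y^2\,\min(d\mathbb P_0,d\mathbb P_1)\ge\frac{a^2\theta^2}{72}\Big(\mathbb P_0(|Y|\ge1)-\frac14\Big).$$
Under $\mathbb P_0$ we have $Y\sim N(0,2)$, so $\mathbb P_0(|Y|\ge1)>0.47$. One of the two excess errors is thus at least $c\theta^2$. ∎
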